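\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\setlist[enumerate]{label=\roman*),nosep}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\prf}{\mathcal{P}}
\newcommand{\Var}{\mathsf{Var}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\prof}{prof}

\begin{document}

\title{Size Relationships Strengthen Cyclic Proofs \\ over All Stratified Inductive Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyclic proof of an entailment may establish more than validity. Rowe and Brotherston gave a condition under which it also shows that the consequent has a smaller derivation than the antecedent, so that a trace may be continued across a cut on the entailment. One might expect this to be only a convenience, which a stronger lemma or an auxiliary inductive predicate could always replace.

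We show that it can be indispensable. We give a sequent about reachability in graphs that follows from a single extracted size relationship, but has no cyclic proof in classical first-order logic with inductive definitions, whatever cuts are used and whatever finitary inductive predicates are added. These predicates may have any arity and may be stratified, with arbitrary first-order side conditions. The signature is relational and no arithmetic is assumed. The same sequent shows that explicit approximants are not conservative over such cyclic proofs, and its counterpart in transitive closure logic has no cyclic proof either. The restriction to finitary definitions is necessary: one universally quantified recursive premise makes the sequent provable by ordinary induction.
\end{abstract}

We ask whether the size relationships of Rowe and Brotherston \cite{RB17} allow cyclic proofs to establish anything new. Theorem~\ref{thm:main} shows that they do, even when the proofs without them may use the following liberal notion of definition.

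\begin{definition}[Stratified Definition Sets]
  We work with one sort, equality and relation symbols. A \emph{definition set} $\Phi$ designates finitely many relation symbols as \emph{inductive}, gives each a \emph{level} in $\Nat$, and lists finitely many \emph{productions}
  \[
    \varphi,\; Q_1(\vec{y}_1), \ldots, Q_m(\vec{y}_m) \;\Rightarrow\; Q(\vec{x}).
  \]
  Here $Q, Q_1, \ldots, Q_m$ are inductive predicates of the same level, and the \emph{side formula} $\varphi$ is any first-order formula whose inductive predicates have lower levels. In a \emph{standard} model the inductive predicates are interpreted, level by level, as the least relations closed under the productions.
\end{definition}

Bold letters denote tuples. Martin-L\"of's productions, as used in \cite{BS11}, correspond to a single level with conjunctions of atoms as side formulas. Our definitions are \emph{finitary}: in a standard model $m$, every true inductive atom $\tau$ has a finite derivation tree. Its \emph{size} $\Theta(\tau, m)$ is the least height of such a tree, where a single node has height $1$.

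The proof system is $\mathrm{CLKID}^{\omega}$ \cite{BS11}, extended to stratified definitions.

\begin{definition}[Cyclic Proofs]
\label{def:cyclic}
  Sequents $\Gamma \vdash \Delta$ are pairs of finite sets of formulas. The rules are those of the classical sequent calculus with equality, including cut and substitution, together with the following.
  \begin{enumerate}
    \item The \emph{right} rule for a production infers $\Gamma \vdash Q(\vec{x})\theta, \Delta$ from $\Gamma \vdash \varphi\theta, \Delta$ and all $\Gamma \vdash Q_j(\vec{y}_j)\theta, \Delta$, for a substitution $\theta$.
    \item The \emph{case} rule infers $\Gamma, Q(\vec{u}) \vdash \Delta$ from one premise
    \[
      \Gamma,\; \vec{u} = \vec{x},\; \varphi,\; Q_1(\vec{y}_1), \ldots, Q_m(\vec{y}_m) \vdash \Delta
    \]
    for each production for $Q$, with its variables chosen fresh.
  \end{enumerate}
  A \emph{trace pair} links an inductive atom on the left of a conclusion to one on the left of a premise. The pairs $(Q(\vec{u}), Q_j(\vec{y}_j))$ of a case rule are \emph{progressing}. Every other pair links an atom to itself, or to its counterpart under the substitution or equality rule. A \emph{cyclic proof over $\Phi$} is a finite rooted graph of rule instances in which every infinite path has a tail followed by a sequence of trace pairs, infinitely many of them progressing.
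\end{definition}

Rowe and Brotherston also follow \emph{right-hand} traces, which progress when an atom on the right is unfolded. From the two kinds of trace they define an ordering $\tau_2 < \tau_1$ between an atom $\tau_2$ on the right of the root and an atom $\tau_1$ on its left. We need only a special case. The ordering holds if every right-hand trace from $\tau_2$ that cannot be extended either ends at a node with an unsatisfiable antecedent, or ends in an atom of size $1$ and has fewer progress points than some left-hand trace from $\tau_1$ along an initial part of the same path.

Their soundness theorem assumes the \emph{descending model property}, which we use in the following form. For each non-axiomatic rule instance, a model of the antecedent yields a model of the antecedent of some premise, into which the right-hand trace continues. In passing to this model, size falls across a left-hand pair by at least its number of progress points, and across a right-hand pair by at most that number. The theorem states that $\tau_2 < \tau_1$ then implies $\Theta(\tau_2, m) < \Theta(\tau_1, m)$ for every model $m$ of the root's antecedent in which $\tau_2$ holds \cite{RB17}. This justifies the following rule for standard models.

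\begin{definition}[The Size Rule]
  Suppose that $\Gamma, \tau_1 \vdash \tau_2$ has a cyclic proof, by derived rules with the descending model property, in which $\tau_2 < \tau_1$. The \emph{size rule} infers $\Gamma, \tau_1 \vdash \Delta$ from $\Gamma, \tau_2 \vdash \Delta$, and has $(\tau_1, \tau_2)$ as a progressing trace pair.
\end{definition}

The inference itself is an ordinary cut; only the trace pair is new. Size information can instead be written into the formulas, as with the ordinal-indexed approximants of Sprenger and Dam \cite{SD03}. Extraction was proposed as a way of obtaining such information automatically \cite{RB17b}.

When arithmetic is available, the height of a derivation can be passed as an argument, and the known results are equivalences. Cyclic and inductive proofs then have the same theorems \cite{Simpson17,BT17}, and so do annotated and plain cyclic proofs for arithmetic with generalised inductive definitions \cite{CM26}. Without arithmetic, the closest result we know is that of Berardi and Tatsuta \cite{BT19}, whose 2-Hydra statement has a cyclic proof but no proof by explicit induction. That separation concerns a fixed definition set, and disappears once the order on numbers is defined inductively. There are also unprovability results for \emph{cut-free} cyclic proofs \cite{OBT21,DG22}. We need a result that survives cuts, cycles and all auxiliary predicates together. Like Berardi and Tatsuta we build a non-standard counter-model, but ours must accommodate every definition set. Cohen and Rowe \cite{CR18} point out this difficulty already for explicit induction in transitive closure logic.

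Our sequent describes a graph with start vertices $S$, goal vertices $G$, red edges $R$ and blue edges $B$.

\begin{definition}[The Shortcut Sequent]
  Let $\Phi_0$ consist of the productions
  \[
    G(x) \Rightarrow P(x), \qquad R(x,y),\, P(y) \Rightarrow P(x), \qquad S(x),\, P(x) \Rightarrow C,
  \]
  and let $H$ consist of the universal closures of
  \begin{align*}
    S(x) \wedge G(y) &\to x \neq y \wedge \neg R(x,y), \tag{$H_0$} \\
    S(x) \wedge R(x,y) \wedge R(y,z) &\to \exists u\, (S(u) \wedge B(u,z)), \tag{$H_1$} \\
    B(x,y) \wedge R(y,z) &\to \exists u\, (R(x,u) \wedge B(u,z)), \tag{$H_2$} \\
    B(x,y) \wedge G(y) &\to \exists u\, (R(x,u) \wedge G(u)). \tag{$H_3$}
  \end{align*}
  The \emph{shortcut sequent} is $H, C \vdash {}$, with empty right-hand side. A definition set \emph{extends} $\Phi_0$ if it contains $\Phi_0$ and has no other productions for $P$ or $C$.
\end{definition}

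The atom $C$ says that some red path leads from a start vertex to a goal. By $H_0$ such a path has at least two edges. Then $H_1$ trades the first two for a blue edge, $H_2$ moves the blue edge to the far end, and $H_3$ trades it for one red edge. So there is no shortest such path, and the sequent is valid. This is precisely an argument by size relationship.

\begin{lemma}
\label{lem:size}
  The sequent $H, C \vdash C$ has a cyclic proof over $\Phi_0$ in which $C < C$. Hence the shortcut sequent is provable with one instance of the size rule.
\end{lemma}
\begin{proof}
  The table lists the nodes, omitting $H$ from every antecedent. Each rule is combined with weakening and with elimination of the equations it introduces. The last two columns give the progress of the two traces on passing to the first premise.
  \[
    \begin{array}{r|l|l|l|c|c}
      & \text{sequent} & \text{rule} & \text{premises} & \text{left} & \text{right} \\ \hline
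      1 & C \vdash C & \text{case} & 2 & 1 & 0 \\
      2 & Sx, Px \vdash C & \text{case} & 3, \ast & 1 & 0 \\
      3 & Sx, Rxy, Py \vdash C & \text{case} & 4, \ast & 1 & 0 \\
      4 & Sx, Rxy, Ryz, Pz \vdash C & H_1 & 5 & 0 & 0 \\
      5 & Su, Buz, Pz \vdash C & \text{right} & 6 & 0 & 1 \\
      6 & Buz, Pz \vdash Pu & \text{case} & 7, 10 & 1 & 0 \\
      7 & Buz, Rzz', Pz' \vdash Pu & H_2 & 8 & 0 & 0 \\
      8 & Ruu', Bu'z', Pz' \vdash Pu & \text{right} & 9 & 0 & 1 \\
      9 & Bu'z', Pz' \vdash Pu' & \text{renaming} & 6 & 0 & 0 \\
      10 & Buz, Gz \vdash Pu & H_3 & 11 & - & 0 \\
      11 & Ruu', Gu' \vdash Pu & \text{right} & 12 & - & 1 \\
      12 & Gu' \vdash Pu' & \text{right} & \text{none} & - & -
    \end{array}
  \]
  The leaves $\ast$ are the base cases of $P$, and their antecedents contradict $H_0$. The left-hand trace ends at a base case, while the right-hand trace continues without progress. The only cycle is $6, 7, 8, 9$, and the left-hand trace progresses on it, so this is a cyclic proof.

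  All the rules are derivable, and they have the descending model property. At a case rule we select the premise given by a derivation of least height. At a right rule, the size of the conclusion exceeds that of the premise by at most $1$. The other rules change no sizes.

  A maximal right-hand trace that does not end at $\ast$ goes round the cycle some number $n$ of times and ends at node $12$, in an atom of size $1$. It has $n + 2$ progress points. The left-hand trace along the same path, up to the last visit to node $6$, has $n + 3$. Thus $C < C$. The size rule now infers $H, C \vdash {}$ from itself, with a progressing trace pair.
\end{proof}

This proof is trace injective, finitely progressing, dynamic and balanced, so it lies within the class for which \cite{RB17} decides the ordering.

We give two further proofs of the shortcut sequent, which will locate the boundary of our result. Sets below abbreviate formulas with parameters. Write $RV$ and $BV$ for the sets of vertices with a red, respectively blue, successor in $V$, and put $F(V) = G \cup RV$. Call $V$ \emph{safe} if $BV \subseteq RV$ and $S \cap F(V) = \emptyset$.

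\begin{lemma}
\label{lem:safe}
  First-order logic proves from $H$ that every union of safe sets, including the empty union, is safe, and that $F(V)$ is safe whenever $V$ is.
\end{lemma}
\begin{proof}
  The operators $R$ and $B$ preserve unions, and $S \cap G = \emptyset$ by $H_0$. This gives the first claim. If $V$ is safe then, by $H_3$ and $H_2$,
  \[
    BF(V) = BG \cup BRV \subseteq RG \cup RBV \subseteq RG \cup RRV = RF(V).
  \]
  A vertex in $S \cap F(F(V))$ must lie in $RRV$, by $H_0$. Then $H_1$ gives a vertex in $S \cap BV \subseteq S \cap F(V)$, which is impossible.
\end{proof}

By \emph{explicit approximants} we mean a second sort of stages, with induction along a relation $<$ for all formulas, and with predicates $P^{\kappa}$ satisfying $P^{\kappa} = \bigcup_{\lambda < \kappa} F(P^{\lambda})$ and $P = \bigcup_{\kappa} P^{\kappa}$. By a \emph{generalised} definition set we mean one in which a recursive premise may also be universally quantified. Its induction rule says, as usual, that the predicates of a level are contained in any definable relations closed under their productions. The second part of the next lemma adapts the stage comparison relations of Moschovakis \cite{Moschovakis74}.

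\begin{lemma}
\label{lem:other}
  The shortcut sequent is provable
  \begin{enumerate}
    \item with explicit approximants; and
    \item by induction, over a generalised definition set that extends $\Phi_0$ and has just one universally quantified recursive premise.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (i), Lemma~\ref{lem:safe} and induction on $\kappa$ show that each $P^{\kappa}$ is safe. Every element of $P$ lies in some $F(P^{\lambda})$, and hence outside $S$. So $C$ fails.

  For (ii), add the productions
  \begin{gather*}
    G(x) \Rightarrow x \preceq y, \qquad R(x,z),\, z \prec y \Rightarrow x \preceq y, \\
    \neg G(y),\, \forall z\, (R(y,z) \to x \preceq z) \Rightarrow x \prec y.
  \end{gather*}
  Put $X_y = \{ z \mid z \prec y \}$ and $Y_x = \{ z \mid x \not\preceq z \}$. Induction proves the fixed point equations
  \[
    x \preceq y \leftrightarrow x \in F(X_y), \qquad x \prec y \leftrightarrow y \notin F(Y_x).
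  \]
  Call $V$ \emph{initial} if $V \subseteq F(V)$ and $F(X_x) \cup F(Y_x) \subseteq V$ for all $x \in V$. We claim that if $V$ is initial and $y \in F(V) \setminus V$, then $X_y = Y_y = V$.

  Take any $z \notin V$. For $x \in V$ we have $z \notin F(Y_x)$ and $z \notin F(X_x)$, that is, $x \prec z$ and $z \not\preceq x$. So $V \subseteq X_z \cap Y_z$, and in particular $V \subseteq X_y \cap Y_y$. Moreover $y \in F(V) \subseteq F(Y_z) \cap F(X_z)$, which says that $z \notin X_y$ and $z \notin Y_y$. This proves the claim, and shows that $F(V)$ is again initial.

  On the next level, add the productions
  \[
    X_y = \emptyset \Rightarrow T(y), \qquad X_y = F(X_x),\, T(x) \Rightarrow T(y).
  \]
  By induction on $T$, the set $X_y$ is initial and safe whenever $T(y)$. We show by induction on $P$ that each $x \in P$ lies in $F(X_y)$ for some $y \in T$. If $G(x)$, the claim gives $X_x = \emptyset$, and we take $y = x$. Suppose that $R(x,x')$ and $x' \in F(X_y)$ with $T(y)$. Either $x \in F(X_y)$ already, or the claim applied to $F(X_y)$ gives $X_x = F(X_y)$, so that $T(x)$ and $x \in F(X_x)$. Safety now gives $P \cap S = \emptyset$.
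\end{proof}

We turn to unprovability. The idea is to measure a graph in two ways. Seen from the start, a blue edge is worth two red edges, as in $H_1$. Seen from the goal, it is worth one, as in $H_3$. These measures come into conflict only along a complete path from start to goal. We will construct a graph that has no such path, but in which no cyclic proof can refute the existence of one.

\begin{definition}[Networks]
  A \emph{network} $N$ has a set $V(N)$ of vertices, two further points $\sigma$ and $\gamma$ common to all networks, and a set of directed edges. No edge is a loop, enters $\sigma$, leaves $\gamma$, or goes from $\sigma$ to $\gamma$. Parallel edges are allowed. Every edge has two integer \emph{lengths} with $1 \leq \ell_2 \leq \ell_1 \leq 2\ell_2$. The lengths of a walk are the sums of those of its edges.

  A \emph{coordinate} over $X \subseteq V(N)$ is a triple of one of the forms
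  \[
    (1,u,v), \quad (2,u,v), \quad (1,\sigma,v), \quad (2,u,\gamma) \qquad (u, v \in X).
  \]
  The \emph{distance} $d^N(i,u,v)$ is the least $\ell_i$-length of a walk from $u$ to $v$, or $\infty$ if there is none. We abbreviate these four kinds of distance to $d_1(u,v)$, $d_2(u,v)$, $\alpha(v)$ and $\beta(u)$. The \emph{gap} of $N$ is the least $\ell_1$-length of a walk from $\sigma$ to $\gamma$, or $\infty$ if there is none.
\end{definition}

The \emph{profile} $\prof_N(\vec{a})$ of a tuple is the vector of the distances at all coordinates over its entries. Writing $p \wedge n$ for the pointwise minimum, the \emph{$n$-profile} is $\prof_N(\vec{a}) \wedge (n+1)$. It records exactly the distances that are at most $n$, and so it determines which entries are equal. The gap is not part of any profile.

\begin{definition}[Skeletons]
  For finite $X \subseteq V(N)$ and $n \geq 1$, the \emph{skeleton} $N[X,n]$ has vertex set $X$ and the following edges:
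  \begin{enumerate}
    \item $u \to v$ with lengths $(d_1(u,v), d_2(u,v))$, if $0 < d_2(u,v) \leq n$;
    \item $\sigma \to v$ with lengths $(\alpha(v), \alpha(v))$, if $\alpha(v) \leq n$;
    \item $u \to \gamma$ with lengths $(2\beta(u), \beta(u))$, if $\beta(u) \leq n$.
  \end{enumerate}
\end{definition}

The following properties are immediate, the second by considering simple paths.
\begin{enumerate}[label=(S\arabic*)]
  \item The distances and the gap of $N[X,n]$ are at least those of $N$, and the two networks have the same $n$-profile on $X$.
  \item Its edges have lengths at most $2n$. Its finite distances are at most $2n|X|$, and its gap is either infinite or at most $2n(|X|+1)$.
\end{enumerate}

In a union of networks we keep their edges distinct. A \emph{$W$-stretch} of a walk is a maximal run of consecutive edges belonging to $W$.

\begin{lemma}[Gluing]
\label{lem:glue}
  Let $N$ and $W$ be networks with $X = V(N) \cap V(W)$.
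  \begin{enumerate}
    \item Let $n \in \Nat \cup \{\infty\}$, and suppose that $d^N(e) \leq d^W(e)$ for every coordinate $e$ over $X$ with $d^W(e) < n$. Then $d^{N \cup W} \wedge n = d^N \wedge n$ over $V(N)$, and
    \[
      \gap(N \cup W) \geq \tfrac{1}{2} \min(\gap(N), \gap(W), n).
    \]
    \item If $N$ and $W$ have the same $n$-profile on $X$, then $N \cup W$ and $W$ have the same $n$-profile on $V(W)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Consider a walk in $N \cup W$ for a coordinate $(i,u,v)$ over $V(N)$, of $\ell_i$-length less than $n$. Each $W$-stretch is a walk for a coordinate over $X$ with the same index $i$. It can therefore be replaced by a walk in $N$ of no greater $\ell_i$-length. This proves the claim about distances.

  Now take a walk from $\sigma$ to $\gamma$ of $\ell_1$-length $g < n$. If it avoids $X$, it lies within $N$ or within $W$. Otherwise it visits some $x \in X$, and $\alpha(x) + \beta(x) \leq g$ in the union. These two distances are the same in $N$, so $\gap(N) \leq \alpha(x) + 2\beta(x) \leq 2g$.

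  Part (ii) follows from (i) on exchanging $N$ and $W$ and using $n+1$.
\end{proof}

The domain of our counter-model is a generic network, obtained by the familiar method of Urysohn and Fra\"iss\'e (see \cite{Hodges93}).

\begin{lemma}[The Generic Network]
\label{lem:generic}
  There is a countable network $U$ of infinite gap with the following property. Let $W$ be a finite network of infinite gap, let $X = V(W) \cap V(U)$, and suppose that $d^U \leq d^W$ over $X$. Then the vertices of $W$ outside $X$ can be renamed so that $W$ is a subnetwork of $U$ and, for every $n$, if $U$ and $W$ have the same $n$-profile on $X$ then they have the same $n$-profile on $V(W)$.
\end{lemma}
\begin{proof}
  Build a chain of finite networks from the empty one. At each step, glue on a finite network of infinite gap whose distances over the shared vertices are at least the current ones, with all its other vertices fresh. By Lemma~\ref{lem:glue}(i) with $n = \infty$, existing distances never change and the gap stays infinite. Up to renaming of the fresh vertices there are countably many possible gluings, so we can arrange to perform all of them. Let $U$ be the union of the chain. The claim about profiles is Lemma~\ref{lem:glue}(ii).
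\end{proof}

Taking $X = \emptyset$, every finite network of infinite gap has a copy in $U$ with exactly the same distances. With (S1) and (S2) this gives:
\begin{enumerate}[label=(S\arabic*),start=3]
  \item If $|X| \leq k$ and $\gap(N) > 2n(k+1)$, then $N[X,n]$ has infinite gap, and the $n$-profile of $X$ in $N$ also occurs in $U$.
\end{enumerate}

We interpret the ordinary predicates in $U$ by
\begin{align*}
  S(x) &\iff \alpha(x) = 1, & R(x,y) &\iff d_1(x,y) = 1, \\
  G(x) &\iff \beta(x) = 1, & B(x,y) &\iff d_2(x,y) = 1,
\end{align*}
and any others by the empty relation. A relation on $U$ is \emph{$n$-local} if membership depends only on the $n$-profile, and \emph{local} if it is $n$-local for some $n$. Equality and the ordinary predicates are $1$-local.

\begin{lemma}[Locality]
\label{lem:local}
  A relation that is first-order definable in $U$ from local relations is local.
\end{lemma}
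\begin{proof}
  Only existential quantification needs an argument. Let $Z$ be $n$-local of arity $k+1$, with $n \geq 1$, and put $n' = 2n(k+1)$. Suppose that $(\vec{a}, b) \in Z$ and that $\vec{a}'$ has the same $n'$-profile as $\vec{a}$. We find $b'$ with $(\vec{a}', b') \in Z$. If $b$ is an entry of $\vec{a}$, take the corresponding entry of $\vec{a}'$.

  Otherwise let $W$ be the skeleton $U[\vec{a}b, n]$, with $\vec{a}$ renamed to $\vec{a}'$ and $b$ to a fresh vertex. Its gap is infinite. A finite distance of $W$ over $\vec{a}'$ is at most $n'$, and is at least the corresponding distance of $U$ over $\vec{a}$. That distance therefore equals the one over $\vec{a}'$. Hence $d^U \leq d^W$ over $\vec{a}'$, and the two $n$-profiles of $\vec{a}'$ agree. Lemma~\ref{lem:generic} gives $b'$ such that $(\vec{a}', b')$ has the $n$-profile of $(\vec{a}, b)$.
\end{proof}

Now fix a definition set $\Phi$. We interpret its predicates level by level, again by local relations. Informally, an atom will be true if it can be derived in networks of arbitrarily large gap, once we disregard the difference between large and infinite distances.

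\begin{definition}[Derivable Profiles]
  Fix a level, and suppose that the predicates of lower levels have local interpretations. Choose $r \geq 1$ such that all side formulas of this level are $r$-local.

  An \emph{instance} of a production in a network $W$ is an assignment of vertices to its variables whose $r$-profile is that of some assignment in $U$ satisfying the side formula. A \emph{derivation} of $Q(\vec{a})$ in $W$ is a finite tree of instances, with conclusion $Q(\vec{a})$ at the root, in which the children of each node derive its inductive premises.

  Write $p \sqsubseteq q$ if $p \leq q$ pointwise and $p \wedge (r+1) = q \wedge (r+1)$. Let $D_L(Q)$ be the set of vectors $p$ of natural numbers such that $p \sqsubseteq \prof_W(\vec{a})$ for some finite network $W$ with $\gap(W) \geq L$ and some $\vec{a}$ for which $Q(\vec{a})$ has a derivation in $W$.
\end{definition}

A derivation in $W$ remains a derivation in any network that has the same $r$-profile on $V(W)$.

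\begin{lemma}[Stabilisation]
\label{lem:stable}
  There are $L_0$ and $r' \geq r$ such that, for each predicate $Q$ of this level, $D_L(Q)$ is the same set $D(Q)$ for all $L \geq L_0$, and $p \in D(Q)$ if and only if $p \wedge (r'+1) \in D(Q)$.
\end{lemma}
\begin{proof}
  The vector $p \wedge (r+1)$ takes finitely many values. So by Dickson's lemma \cite{Dickson13}, $\sqsubseteq$ is a well partial order on vectors of natural numbers of a given dimension. The sets $D_L(Q)$ are downward closed and decrease as $L$ grows, so they stabilise. The complement of $D(Q)$ has finitely many minimal elements. Choose $r' \geq r$ to bound all their entries, for all $Q$. For such a minimal element $q$ we have $q \sqsubseteq p$ exactly when $q \sqsubseteq p \wedge (r'+1)$.
\end{proof}

We interpret $Q$ in $U$ as the set of tuples whose $r'$-profile belongs to $D(Q)$. Equivalently, the $n$-profile belongs to $D(Q)$ for any $n \geq r'$. This relation is local, so by Lemma~\ref{lem:local} the construction can proceed to the next level. We write $U_{\Phi}$ for the resulting structure. Every formula defines a local relation in it.

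\begin{lemma}
\label{lem:closed}
  The inductive predicates of $U_{\Phi}$ are closed under their productions.
\end{lemma}
\begin{proof}
  Let $\vec{c}$ be an assignment in $U$ that satisfies the side formula of a production and its inductive premises $Q_1(\vec{c}_1), \ldots, Q_m(\vec{c}_m)$. Let $Q(\vec{c}_0)$ be its conclusion. Take $L > r'$ with $L \geq 2^m L_0$.

  The vector $p_j = \prof_U(\vec{c}_j) \wedge L$ belongs to $D_L(Q_j)$. So, after renaming, there is a finite network $W_j$ of gap at least $L$ in which $Q_j(\vec{c}_j)$ has a derivation and $p_j \sqsubseteq \prof_{W_j}(\vec{c}_j)$. We take all its vertices outside $\vec{c}_j$ to be fresh. Put $N_0 = U[\vec{c}, L]$ and $N_j = N_{j-1} \cup W_j$.

  By induction on $j$, Lemma~\ref{lem:glue} shows that
  \[
    \prof_{N_j}(\vec{c}) \wedge L = \prof_U(\vec{c}) \wedge L, \qquad \gap(N_j) \geq L/2^j,
  \]
  and that $N_j$ preserves the $r$-profile of each of $W_1, \ldots, W_j$. Thus $\vec{c}$ is an instance in $N_m$, and its premises have derivations there. Since $\gap(N_m) \geq L_0$, we obtain $\prof_U(\vec{c}_0) \wedge L \in D(Q)$, as required.
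\end{proof}

\begin{lemma}
\label{lem:counter}
  If $\Phi$ extends $\Phi_0$, then $U_{\Phi}$ satisfies $H$ and $C$.
\end{lemma}
\begin{proof}
  The formula $H_0$ holds because $U$ has infinite gap. For each of the others we apply Lemma~\ref{lem:generic} to a network with a fresh vertex $u$ and two edges, whose lengths $(\ell_1, \ell_2)$ are shown below.
  \[
    \begin{array}{c|l|l}
      & \text{the premise gives} & \text{network} \\ \hline
      H_1 & \alpha(z) \leq 3 & \sigma \xrightarrow{(1,1)} u \xrightarrow{(2,1)} z \\
      H_2 & d_1(x,z) \leq 3,\; d_2(x,z) \leq 2 & x \xrightarrow{(1,1)} u \xrightarrow{(2,1)} z \\
      H_3 & \beta(x) \leq 2 & x \xrightarrow{(1,1)} u \xrightarrow{(1,1)} \gamma
    \end{array}
  \]
  Each network has infinite gap, and the middle column gives $d^U \leq d^W$ over the shared vertices. The copy of $u$ in $U$ is the required witness.

  For $C$, take the path $\sigma \to x_0 \to \cdots \to x_L \to \gamma$ with all lengths $(1,1)$, where $L \geq \max(L_0, 6r)$. By (S3), the $r$-profile of each vertex and of each consecutive pair occurs in $U$. Since $r \geq 1$, the corresponding tuples satisfy $S$, $R$ and $G$ as the path prescribes. So $P(x_L), \ldots, P(x_0)$ and $C$ have derivations in this network. Hence $D(C)$ contains the empty vector, and $C$ is true.
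\end{proof}

The structure $U_{\Phi}$ is not standard, since it has no red path from a start vertex to a goal. We must nevertheless show that cyclic proofs are sound for it. To do so, we will follow a path through a proof while maintaining a finite network that contains a derivation for each inductive atom on the left. When such an atom first appears, we glue on a network that derives it.

The danger is that every gluing may reduce the gap. This really happens: the gluings for $H_1$, $H_2$ and $H_3$ together shorten any path from $\sigma$ to $\gamma$. However, they must be applied all along the path, whereas a fixed proof needs only boundedly many of the glued networks at once. The next two statements turn this observation into a bound that does not depend on the number of steps.

\begin{definition}[Histories]
\label{def:history}
  Fix $k, K, \rho \geq 1$ and put $c = 2\rho k$. An \emph{$L$-history} is a sequence of families of at most $K$ finite networks, called \emph{blocks}, beginning with the empty family. We write $N_t$ for the union of the family at time $t$. Each step either removes a block, or adds a block $W$ such that, with $X = V(W) \cap V(N_t)$:
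  \begin{enumerate}[label=(B\arabic*)]
    \item $|X| \leq k$, the edges of $W$ have lengths at most $2\rho$, and $\gap(W) \geq L$;
    \item $d^{N_t}(e) \leq \min(d^W(e), c)$ for every coordinate $e$ over $X$ with $d^W(e) < L$.
  \end{enumerate}
\end{definition}

Condition (B2) says that a new block may connect old vertices by a walk shorter than $L$ only if they were already at least as close, and already within distance $c$.

\begin{lemma}[Persistence of the Gap]
\label{lem:gap}
  There is $g \geq 2\rho(k+1)$, depending only on $k$, $K$ and $\rho$, such that if $L > 3g$ then $\gap(N_t) > g$ at every time $t$ in every $L$-history.
\end{lemma}
\begin{proof}
  Put
  \[
    b = Kk + 1, \qquad h = 2bc + (2bc+1)c, \qquad g = 2\rho h.
  \]
  Suppose that $t$ is the least time with $\gap(N_t) \leq g$. Take a simple path $\pi$ from $\sigma$ to $\gamma$ in $N_t$ of $\ell_1$-length at most $g$. We will obtain another such path at an earlier time.

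  The path can change blocks only at a vertex belonging to two of them. This was one of the at most $k$ shared vertices when the younger of the two was added. So $\pi$ consists of at most $b$ pieces, each within one block. Let $W$ be the oldest block with an edge on $\pi$, added in the step from time $s$ to $s+1$. Split $\pi$ at a vertex $y \in V(W)$ into $\pi_1$, from $\sigma$ to $y$, and $\pi_2$, from $y$ to $\gamma$.

  We claim that for $i \in \{1,2\}$ and $s+1 \leq u \leq t$, there is a walk in $N_u$ with the same ends as $\pi_i$, on which some non-overlapping, non-empty subwalks are \emph{marked}, such that:
  \begin{enumerate}
    \item the walk has $\ell_i$-length at most $g$;
    \item each marked subwalk lies within one block, which is $W$ or is younger;
    \item the $\ell_i$-length of the unmarked edges, plus $c$ times the number of marked subwalks, is at most $bc$.
  \end{enumerate}
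  We argue by downward induction on $u$. For $u = t$, take $\pi_i$ and mark all its pieces. Suppose that we have a walk at time $u+1$. If the step from $u$ to $u+1$ removes a block, we keep the walk.

  Suppose instead that it adds a block $W'$. As $y \in V(W) \subseteq V(N_u)$, each $W'$-stretch is a walk for a coordinate of index $i$ over the vertices shared by $W'$ and $N_u$. Its $\ell_i$-length is at most $g < L$. By (B2) we can replace it with an unmarked walk in $N_u$ whose $\ell_i$-length is at most that of the stretch, and also at most $c$. This preserves (i) and (ii). If the stretch contained no marked subwalk, the unmarked length does not increase. If it did contain one, the unmarked length increases by at most $c$ and the number of marked subwalks falls. So (iii) is preserved too, and the claim follows.

  At time $s+1$ every marked subwalk lies in $W$. Joining the two walks gives a walk from $\sigma$ to $\gamma$ of $\ell_1$-length at most $g + 2g < L$, with at most $2bc$ edges outside $W$. It does not lie entirely in $W$, since $\gap(W) \geq L$. Hence each of its at most $2bc + 1$ $W$-stretches is a walk, of length less than $L$, for a coordinate over the vertices shared by $W$ and $N_s$. By (B2), each can be replaced with a walk in $N_s$ having at most $c$ edges.

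  We now have a walk from $\sigma$ to $\gamma$ in $N_s$ with at most $h$ edges. Thus $\gap(N_s) \leq 2\rho h = g$, which contradicts the choice of $t$.
\end{proof}

We can now prove soundness. The argument is the usual one by descending counter-models, except that the size of an atom is the height of a derivation that we have \emph{chosen} for it. These heights fall along traces. But nothing relates the height chosen for a cut formula to the heights already in use, and that is why the size rule will fail in $U_{\Phi}$.

\begin{theorem}[Soundness in the Generic Network]
\label{thm:sound}
  For every stratified definition set $\Phi$, every sequent with a cyclic proof over $\Phi$ is true in $U_{\Phi}$ under all valuations.
\end{theorem}
\begin{proof}
  Let $\prf$ be a cyclic proof. Let $\Var$ be a finite non-empty set containing all variables used in $\prf$, put $k = |\Var|$, and let $a$ bound the number of formulas in an antecedent. Put $K = 2a + 3$. Choose $\rho \geq 1$ such that every formula of $\prf$ is $\rho$-local, and $\rho \geq r'$ for every level. Take $g$ from Lemma~\ref{lem:gap}, and take $L > 3g$ with $L \geq L_0$ for every level.

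  Let $N$ be a network in an $L$-history, and let $v \colon \Var \to V(N)$. By Lemma~\ref{lem:gap} and (S3), the skeleton $N[v(\Var), \rho]$ has infinite gap, and some valuation in $U$ has the same $\rho$-profile as $v$. We say that a formula of $\prf$ \emph{holds under $v$} if it holds under that valuation. This depends only on the $\rho$-profile of the values of its free variables.

  A \emph{state} at a node of $\prf$ consists of:
  \begin{enumerate}
    \item a finite $L$-history, ending in a network $N$ with at most $a+1$ blocks;
    \item a valuation $v$ in $N$ under which the sequent of the node is false;
    \item for each inductive atom $\tau$ in the antecedent, a derivation $\delta(\tau)$ of $v(\tau)$ in a block $W$, such that $W$ and $N$ have the same $r$-profile on $V(W)$, where $r$ is the parameter for the level of $\tau$.
  \end{enumerate}
  By (B2) and Lemma~\ref{lem:glue}(i), adding a block changes no distance below $L$ over the existing vertices. Removing blocks other than $W$ can only increase distances, and over $V(W)$ they remain at most those of $W$. So the agreement in (iii) lasts for as long as $W$ is kept.

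  Given a state at a node, we construct a state at one of its premises, in three stages. Throughout, $N$ denotes the current network.

  \medskip\noindent\emph{Choosing a premise.}
  Suppose first that the rule is not a case rule. Let $A = N[v(\Var), \rho]$. Take a copy of $A$ in $U$ with the same distances, and let $w$ be the corresponding copy of $v$. Then $w$ falsifies the conclusion in $U_{\Phi}$. Hence some valuation $w'$ falsifies a premise, in such a way that the two atoms of each trace pair have the same arguments under $w$ and $w'$ respectively. For the right rule this is Lemma~\ref{lem:closed}. For the other rules it is ordinary first-order soundness: $w'$ is $w$, or $w$ composed with the substitution, or $w$ with a new value for the eigenvariable. In particular, the rule is not an axiom.

  Let $W = U[w(\Var) \cup w'(\Var), \rho]$, with each $w(x)$ renamed to $v(x)$ and any other vertex made fresh. Let $v'$ be the corresponding copy of $w'$. The gap of $W$ is infinite, so (B1) holds. Over the shared vertices we have $d^W \geq d^A \geq d^N$, and every finite distance of $A$ is at most $c$. So (B2) holds, and we add $W$. By Lemma~\ref{lem:glue}(ii), $v'$ has the $\rho$-profile of $w'$, and thus falsifies the premise.

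  Suppose now that the rule is a case rule for an atom $\tau$, and let $W$ be the block containing $\delta(\tau)$. The root of $\delta(\tau)$ is an instance of a production. Select the premise for that production, and obtain $v'$ from $v$ by assigning the fresh variables as in the instance. The equations hold under $v'$, and the formulas inherited from the conclusion keep their truth values. The side formula holds because it is $r$-local and the instance has the same $r$-profile in $N$ as in $W$.

  Each inductive premise $Q_j(\vec{c}_j)$ of the instance has a derivation in $W$, and $\gap(W) \geq L_0$. Distances in $N$ are at most those in $W$, and the $r$-profiles agree. Therefore
  \[
    \prof_N(\vec{c}_j) \wedge (\rho+1) \sqsubseteq \prof_W(\vec{c}_j).
  \]
  The left-hand side thus belongs to $D(Q_j)$, so this atom holds under $v'$ as well. Again $v'$ falsifies the premise.

  In both cases, each trace pair $(\tau, \tau')$ supplies a derivation of $v'(\tau')$. This is $\delta(\tau)$ if the pair does not progress, and an immediate subderivation of $\delta(\tau)$ if it does. If $\tau'$ is supplied with any derivations, we let $\delta'(\tau')$ be one of least height among them.

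  \medskip\noindent\emph{Supplying new derivations.}
  Let $\tau'$ be an inductive atom in the antecedent of the premise that has no derivation yet, and write $v'(\tau') = Q(\vec{a})$. Obtain $p$ from $\prof_N(\vec{a})$ by replacing every entry greater than $\rho$ with $L$. Since $\tau'$ holds under $v'$, Lemma~\ref{lem:stable} gives $p \in D(Q) = D_L(Q)$. So there is a finite network $W$ of gap at least $L$, sharing just the entries of $\vec{a}$ with $N$, in which $Q(\vec{a})$ has a derivation and $p \sqsubseteq \prof_W(\vec{a})$.

  By (S1) these properties survive replacing $W$ with $W[V(W), r]$, after which (B1) holds. If $e$ is a coordinate over $\vec{a}$ with $d^W(e) < L$, then $p(e) < L$, so
  \[
    d^N(e) = p(e) \leq \min(d^W(e), \rho).
  \]
  Thus (B2) holds. We add $W$, and take its derivation as $\delta'(\tau')$. The $r$-profiles of $\vec{a}$ in $W$ and $N$ agree, so Lemma~\ref{lem:glue}(ii) gives the agreement required in (iii). We do this for each such atom.

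  \medskip\noindent\emph{Removing blocks.}
  Add the block $N[v'(\Var), \rho]$. It has infinite gap, and satisfies (B1) and (B2) by (S1) and (S2). Then remove all other blocks except those containing the derivations $\delta'(\tau')$. The skeleton just added preserves the $\rho$-profile of $v'$. At most $a+1$ blocks remain, and at no time were there more than $(a+1) + 1 + a + 1 = K$. We have reached a state at the premise.

  \medskip
  Finally, suppose that a valuation $v$ falsifies the root of $\prf$ in $U_{\Phi}$. Beginning with the single block $U[v(\Var), \rho]$ and carrying out the last two stages gives a state at the root. Iterating the construction gives an infinite path in $\prf$. Along every trace following this path, the height of the chosen derivation never increases, and it decreases at each progress point. So no tail of the path has an infinitely progressing trace, contrary to Definition~\ref{def:cyclic}.
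\end{proof}

This yields the separation.

\begin{theorem}[Size Relationships Cannot Be Eliminated]
\label{thm:main}
  The shortcut sequent is provable over $\Phi_0$ with one instance of the size rule, and is provable with explicit approximants. It has no cyclic proof, with or without cut, over any stratified definition set that extends $\Phi_0$ in a relational signature. It is provable by induction over a generalised definition set with one universally quantified recursive premise.
\end{theorem}
\begin{proof}
  The positive statements are Lemmas~\ref{lem:size} and~\ref{lem:other}. If $\Phi$ extends $\Phi_0$, then the sequent is false in $U_{\Phi}$ by Lemma~\ref{lem:counter}, so it has no cyclic proof over $\Phi$ by Theorem~\ref{thm:sound}.
\end{proof}

Explicit induction can be simulated by cyclic proofs \cite{BS11}, so it cannot prove the sequent from finitary definitions either. Generalised definitions are known to \emph{express} more than stratified ones \cite{Kolaitis91}. Theorem~\ref{thm:main} shows that they also \emph{prove} more about plain reachability. The theorem concerns extension by definitions, and does not cover a new sort of natural numbers with its axioms, since numerals can serve as the indices of approximants. We leave open whether extracted size relationships prove everything that explicit approximants do.

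Finally, we consider the cyclic system $\mathsf{CRTC}^{\omega}_G$ of Cohen and Rowe \cite{CR18} for transitive closure logic. There the formula $(\mathit{RTC}_{x,y}\,\varphi)(s,t)$ may be formed from any formula $\varphi$, so that no definition set is fixed in advance.

\begin{corollary}
  The valid sequent
  \[
    H,\; S(s),\; (\mathit{RTC}_{x,y}\, R(x,y))(s,t),\; G(t) \vdash {}
  \]
  has no proof in $\mathsf{CRTC}^{\omega}_G$ over a relational signature, even with cut and with closures taken over tuples of any length.
\end{corollary}
\begin{proof}
  Suppose that it has one. Given a closure formula in the proof, replace the free occurrences of parameters in its body by distinct variables $\vec{p}$, obtaining $\varphi(x,y,\vec{p})$. Introduce a predicate $Q_{\varphi}$, on a level above those for the closures inside $\varphi$, with productions
  \[
    x = x \Rightarrow Q_{\varphi}(x,x,\vec{p}), \qquad
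    \varphi(y,z,\vec{p}),\, Q_{\varphi}(x,y,\vec{p}) \Rightarrow Q_{\varphi}(x,z,\vec{p}).
  \]
  Closures over tuples are treated in the same way. Replacing closure formulas by these atoms commutes with substitution. The two right rules and the unfolding rule for $\mathit{RTC}$ become our right and case rules, up to equality steps, and their trace pairs are preserved. Adding $\Phi_0$, we obtain a cyclic proof of $H, S(s), Q_R(s,t), G(t) \vdash {}$ over a definition set that extends $\Phi_0$.

  The sequent $Q_R(s,x), P(x) \vdash \exists t\, (Q_R(s,t) \wedge G(t))$ also has a cyclic proof. Apply the case rule to $P(x)$. In the base case take $t = x$. In the other case we have $R(x,x')$ and $P(x')$, so we derive $Q_R(s,x')$ and return to the root. Combining the two proofs by cut, with $x = s$, gives a cyclic proof of the shortcut sequent, contrary to Theorem~\ref{thm:main}.
\end{proof}

\end{document}
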